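# The High-Resolution Limit of Hybrid TV-Wavelet Regularization, with Application to MR Image Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wavelet $L_1$ penalty is often added to the total variation (TV) in order to suppress staircasing. We ask what this hybrid regulariser becomes as the number of pixels grows. We consider periodic $2^J\times2^J$ images and the full decomposition in any separable, compactly supported orthonormal wavelet basis, and assume that $J$ times the ratio of the wavelet weight to the TV weight has a finite limit $\mu$. We prove that the regulariser and its proximity operator converge to those of a total variation whose dual constraint set is given explicitly by $\mu$ and two constants of the wavelet. With two or more vanishing moments, this set is the usual disc. With exactly one, it is a square precisely when $\mu$ reaches a finite threshold, which is $4-2\sqrt2$ for the Haar wavelet. Above the threshold the wavelet term forces staircasing: the variation of the minimizers concentrates on a vanishing fraction of the pixel rows and columns, independent of the data. The results apply to denoising, and to MR reconstruction from a fixed finite set of frequencies containing zero.

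**AMS subject classifications:** 49J45, 65T60, 68U10

**Key words:** Total variation, wavelet, proximity operator, Mosco convergence, staircase effect, MR image.

## 1. Introduction

Denoising, deblurring and MR imaging all require the recovery of an $n\times n$ image $\boldsymbol f$ from data
$$\boldsymbol g=K\boldsymbol f+\boldsymbol n,$$
with $K$ a linear operator and $\boldsymbol n$ a noise vector. A popular way to stabilise the recovery, used for MR images by Lustig *et al.* [14], is to solve
$$\min_{\boldsymbol f}\ \tfrac12\|K\boldsymbol f-\boldsymbol g\|_2^2+\lambda_1\mathrm{TV}(\boldsymbol f)+\lambda_2\|\boldsymbol W\boldsymbol f\|_1. \tag{1.1}$$
Here TV is the isotropic total variation [16] with forward differences, and $\boldsymbol W$ is an orthonormal wavelet transform. Fang, Huo & Wen [10] gave a convergent algorithm for the proximity operator of this regulariser. It rests on Chambolle's dual formulation [4], in which a vector field is constrained to the unit disc. They motivated the model by the expectation that the wavelet term reduces the staircasing of TV, and tested it at several image sizes. This suggests a question: *which regulariser does (1.1) represent when $n$ is large, and does it really counteract staircasing?*

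The difficulty is that the wavelet norm involves $\log_2n$ scales, each of which can cost as much as the TV itself. Indeed, the Haar coefficients of a planar function of bounded variation lie in weak $\ell_1$ but need not be summable [5]. Cai *et al.* [3] and Dong *et al.* [8] obtained continuum limits for undecimated frames whose bands are weighted to act as finite differences. Steidl *et al.* [18] related Haar shrinkage to TV in one dimension. Sauer & Stock [17] showed that the Haar coefficients of a fixed $C^2$ function, at one level or averaged over levels, approximate its TV. Dobrosotskaya & Bertozzi [7] found that a quadratic wavelet analogue of the Ginzburg–Landau energy $\Gamma$-converges to an anisotropic perimeter. None of these works identifies the limit of (1.1). Nor can the limit be found by inserting a fixed smooth image, since minimizers can lower the wavelet term by forming fine steps at favourable positions.

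In this article we determine the limit for periodic images with $n=2^J$ and the full decomposition in any separable, compactly supported orthonormal wavelet basis. We take $\lambda_1=\alpha n$, which keeps the strength of the TV term fixed relative to the image domain, and assume $J\lambda_2/\lambda_1\to\mu<\infty$. We prove that the hybrid regulariser converges to the total variation obtained by replacing the unit disc with
$$A=\{p\in\mathbb R^2:\ |\mathbf S_{\mu m}(p)|_2\le1,\ \ |p|_\infty\le1+\mu c\}. \tag{1.2}$$
Here $\mathbf S$ is soft thresholding, $m$ is the modulus of the first moment of the wavelet, and $c$ is the least wavelet cost per level of a monotone edge. We also prove that $c<m$ whenever $m>0$. In that case $A$ is a square exactly when
$$\mu\ge\mu^*:=\frac{1-1/\sqrt2}{m-c}, \tag{1.3}$$
and the limit is then a multiple of the anisotropic TV studied in [9, 13]. For $\mu>\mu^*$, all but $o(1)$ of the variation of the minimizers lies on $o(n)$ rows and columns, even when their limit has no jumps.

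Section 2 establishes the limit of the regulariser. Section 3 deduces the behaviour of proximity operators and MR reconstructions. Section 4 treats Haar and higher order wavelets, including ratios $\lambda_2/\lambda_1$ of larger order than $1/J$, and Section 5 concludes.

## 2. Continuum Limit of the Hybrid TV and $L_1$ Regulariser

We begin with notation. Let $h=2^{-J}$, $\mathbb T=\mathbb R/\mathbb Z$ and $\Omega=\mathbb T^2$. Functions and measures on $\mathbb T$ or $\Omega$ are extended periodically. A real image $\boldsymbol f$ is identified with a function $u$ in the space $X_J$ of functions that are constant on each pixel of side $h$. For continuous $u$, let $u^h\in X_J$ agree with $u$ at the lower left corner of each pixel. For $x\in\mathbb R$ put $x^+=h(\lfloor x/h\rfloor+1)$. Let $\nabla_h=(\partial_1^h,\partial_2^h)$ be the forward difference quotient and $\mathrm{div}_h=-\nabla_h^T$. The $\ell_s$ norm on $\mathbb R^2$ is written $|\cdot|_s$, and $C$ denotes constants independent of $J$ and of the wavelet level.

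Let $\phi$ be a real, compactly supported orthonormal scaling function with $\int\phi=1$, and let $\psi$ be its wavelet. Denote their filters by $a_k$ and $b_k=\pm(-1)^ka_{1-k}$ [6]. The discrete transform is described by the cascade functions
$$\phi_0=1_{[0,1)},\qquad \phi_l=\sqrt2\sum_ka_k\phi_{l-1}(2\cdot-k),\qquad \psi_l=\sqrt2\sum_kb_k\phi_{l-1}(2\cdot-k).$$
These have unit $L^2$ norm, are constant on dyadic intervals of length $2^{-l}$, and are supported in a fixed interval $[-L,L]$ with $L\in\mathbb N$. Moreover $\sum_k\phi_l(\cdot-k)=1$ and $\int\psi_l=0$. Their Fourier transforms converge pointwise to those of $\phi$ and $\psi$, which also have unit norm, so $\phi_l\to\phi$ and $\psi_l\to\psi$ in $L^2$.

The primitives $\Psi_l(x)=\int_{-\infty}^x\psi_l$ and $\Psi(x)=\int_{-\infty}^x\psi$ are therefore supported in $[-L,L]$ and $\frac12$-Hölder with constant one, and $\Psi_l\to\Psi$ uniformly. We choose the sign of $b$ so that
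$$m:=\int\Psi=\int\Psi_l=-\int x\psi(x)\,dx=-\frac{\sqrt2}{4}\sum_kkb_k\ \ge0 .$$

For $0\le j<J$ and $k\in\mathbb Z^2$, put
$$W^1_{j,k}(x)=2^j\psi_{J-j}(2^jx_1-k_1)\,\phi_{J-j}(2^jx_2-k_2).$$
Define $W^2_{j,k}$ and $W^3_{j,k}$ likewise from $\phi_{J-j}\otimes\psi_{J-j}$ and $\psi_{J-j}\otimes\psi_{J-j}$, and let $d^e_{j,k}(u)=\int_{\mathbb R^2}uW^e_{j,k}$. Then
$$\mathrm{TV}_J(u):=\int_\Omega|\nabla_hu|_2=h\,\mathrm{TV}(\boldsymbol f),$$
$$N_J(u):=\Big|\int_\Omega u\Big|+\sum_{j<J}\ \sum_{0\le k_1,k_2<2^j}\ \sum_{e=1}^3|d^e_{j,k}(u)|=h\|\boldsymbol W\boldsymbol f\|_1 .$$
When $\lambda_1=\alpha n$ and $\lambda_2/\lambda_1=\rho_J$, multiplying (1.1) by $h^2$ turns its regulariser into $\alpha R_J$, where
$$R_J=\mathrm{TV}_J+\rho_JN_J .$$
In this section and the next we assume $J\rho_J\to\mu\in[0,\infty)$.

Two elementary facts will be used. If $v$ is constant on the grid intervals of $\mathbb R$, summation by parts gives
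$$\int v(x)\,2^j\psi_{J-j}(2^jx-k)\,dx=-\int\partial^hv(x)\,\Psi_{J-j}(2^jx^+-k)\,dx. \tag{2.1}$$
Also, with $\epsilon_l=C(\|\Psi_l-\Psi\|_\infty+2^{-l/2})\to0$,
$$\sum_{k\in\mathbb Z}\big|\Psi_{J-j}(2^jx^+-k)-\Psi(2^jx-k)\big|\le\epsilon_{J-j}. \tag{2.2}$$

**Definition 2.1.** Let $\mathcal F_j$ be the set of functions $F=\sum_{k\in\mathbb Z}s_k\Psi(2^j\cdot-k)$ with $|s_k|\le1$ and $s_{k+2^j}=s_k$. For a probability measure $\sigma$ on $\mathbb T$, put
$$\ell_j(\sigma)=\sum_{k=0}^{2^j-1}\Big|\int_{\mathbb R}\Psi(2^jx-k)\,d\sigma\Big|=\max_{F\in\mathcal F_j}\int_{\mathbb T}F\,d\sigma .$$
The *edge constant* of the wavelet is $c=\lim_{M\to\infty}c_M/M$, where
$$c_M=\min_\sigma\sum_{j<M}\ell_j(\sigma)=\max_{F_j\in\mathcal F_j}\ \min_{x}\ \sum_{j<M}F_j(x). \tag{2.3}$$

The quantity $\ell_j(\sigma)$ is the cost at level $j$ of a monotone edge profile with derivative $\sigma$. The second equality in (2.3) is the minimax theorem. Since $F\in\mathcal F_j$ implies $F(2^i\cdot)\in\mathcal F_{i+j}$, the sequence $c_M$ is superadditive. Hence the limit exists and $c_M\le cM$. Lebesgue measure has $\ell_j=m$, so $0\le c\le m$. We also record that
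$$|F|\le C,\qquad|F(x)-F(y)|\le C(2^j|x-y|)^{1/2}\qquad(F\in\mathcal F_j). \tag{2.4}$$

**Definition 2.2.** Let $(\mathbf S_\kappa(p))_i=\mathrm{sign}(p_i)\max(|p_i|-\kappa,0)$, and let $A$ be the convex set (1.2). For $u\in L^2(\Omega)$, define
$$\mathrm{TV}_A(u)=\sup\Big\{-\int_\Omega u\,\mathrm{div}\,p:\ p\in C^1(\Omega;A)\Big\}.$$

For smooth $u$ we have $\mathrm{TV}_A(u)=\int\Phi(\nabla u)$, where $\Phi$ is the support function of $A$. The first constraint in (1.2) describes the sum of the unit disc and the square $[-\mu m,\mu m]^2$. The support function of an intersection of compact convex neighbourhoods of zero is the infimal convolution of their support functions [15, §16]. Thus
$$\Phi(\xi)=\min_{\zeta\in\mathbb R^2}\ \big\{|\xi-\zeta|_2+\mu m|\xi-\zeta|_1+(1+\mu c)|\zeta|_1\big\}. \tag{2.5}$$

The set $A$ equals the square $\{|p|_\infty\le1+\mu c\}$ if and only if it contains its corners. This happens exactly when $\mu(m-c)\ge1-1/\sqrt2$. Our first theorem shows that the threshold (1.3) is finite for every wavelet with exactly one vanishing moment. The proof uses a product measure of the type studied by Keane [11].

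**Theorem 2.1.** *If $m>0$, then $c<m$.*

*Proof.* Let $\Theta=\sum_k\Psi(\cdot-k)$ and $\theta=\Theta-m$, so $\theta$ has mean zero on $\mathbb T$. The refinement equation gives
$$\theta'=\sum_k\psi(\cdot-k)=\pm\sum_i(-1)^i\phi(2\cdot-i).$$
Hence $\theta(x+\frac12)=-\theta(x)$. Orthonormality gives $\int_0^1|\theta'|^2=1$, so $\theta\not\equiv0$.

For small $\varepsilon>0$ consider the positive functions $\Pi_M(x)=\prod_{j<M}(1-\varepsilon\theta(2^jx))$. For every integrable $1$-periodic $G$ we have $\int_0^1\theta(x)G(2x)\,dx=0$. By induction,
$$\int_0^1\Pi_j(x)G(2^jx)\,dx=\int_0^1G. \tag{2.6}$$
In particular $\sigma=\Pi_M\,dx$ is a probability measure.

If $F$ is continuous on a compact interval with integer endpoints, then
$$\int F\,\Pi_M\to\int F\quad\text{as }\varepsilon\to0,\text{ uniformly in }M. \tag{2.7}$$
To see this, fix $i$ and write $\Pi_M=\Pi_i\cdot\Pi_{M-i}(2^i\cdot)$ for $M>i$. The first factor tends to one uniformly, as does $\Pi_M$ for $M\le i$. The second factor has mean one on each dyadic interval of length $2^{-i}$, and $F$ oscillates little on these intervals when $i$ is large.

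By the Hölder continuity of $\theta$, we have $\Pi_j(2^{-j}(k+y))=\Pi_j(2^{-j}k)(1+O(\varepsilon))$ for $|y|\le L$, uniformly in $j$ and $k$. For $j<M$, a change of variables and (2.7) give
$$\int_{\mathbb R}\Psi(2^jx-k)\,d\sigma=2^{-j}\Pi_j(2^{-j}k)\int\Psi(y)\,\Pi_{M-j}(y)\,(1+O(\varepsilon))\,dy>0$$
once $\varepsilon$ is small, independently of $j,k,M$. The absolute values in $\ell_j(\sigma)$ may therefore be dropped. Using (2.6) and then (2.7), we obtain for small $\varepsilon$
$$\ell_j(\sigma)=m+\int_0^1\theta\,\Pi_{M-j}=m-\varepsilon\int_0^1\theta(x)^2\,\Pi_{M-j-1}(2x)\,dx\le m-\frac\varepsilon2\int_0^1\theta^2 .$$
Since $\varepsilon$ does not depend on $j$ or $M$, it follows that $c<m$. $\square$

### 2.1. Lower Bound by a Dual Field

Taking all $s_k=1$ produces a dual function whose average over many levels is close to $m$ at most points. The maximiser in (2.3) produces one whose average is at least about $c$ at every point. We need both properties at once, and the next lemma allows us to switch between the two choices.

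**Lemma 2.1.** *Let $F_j,G_j\in\mathcal F_j$ for $0\le j<J$. Put $\Sigma_j=\sum_{i<j}F_i$ and $Z_j=\beta j\pm\Sigma_j$, with a fixed sign and $\beta\in\mathbb R$. Let $\tau_t(x)$ be the least $j<J$ with $Z_j(x)>t$, or $J$ if there is none, and set*
$$U_t=\sum_{j<\tau_t}F_j+\sum_{\tau_t\le j<J}G_j .$$
*For every interval $I$ of length $\varepsilon J$, there are $H_j\in\mathcal F_j$ such that*
$$\Big\|\sum_{j<J}H_j-\frac1{|I|}\int_IU_t\,dt\Big\|_\infty\le\frac C\varepsilon .$$

*Proof.* The average of $U_t$ equals $\sum_j\big(\nu_jF_j+(1-\nu_j)G_j\big)$, where
$$\nu_j(x)=|I|^{-1}\,\big|\{t\in I:\ t\ge\max_{i\le j}Z_i(x)\}\big|\in[0,1].$$
If $|x-y|\le L2^{-j}$ and $i\le j$, then (2.4) gives $|Z_i(x)-Z_i(y)|\le C\sum_{i'<j}2^{(i'-j)/2}\le C$. Hence $|\nu_j(x)-\nu_j(y)|\le C/(\varepsilon J)$.

Let $s_k$ and $s_k'$ be the coefficients of $F_j$ and $G_j$. Define $H_j\in\mathcal F_j$ by the coefficients $\nu_j(2^{-j}k)s_k+(1-\nu_j(2^{-j}k))s_k'$. Each of the $J$ levels then contributes an error of at most $C/(\varepsilon J)$. $\square$

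**Lemma 2.2.** *Let $c\le m'\le m$. For each $J$ there are*

- *coefficients $s_{j,k}\in[-1,1]$ that are $2^j$-periodic in $k$,*
- *a union $B_J\subset\mathbb T$ of grid intervals, with $|B_J|\to0$,*
- *a function $t_J:\mathbb T\to[c,m']$ that is constant on grid intervals and equals $m'$ outside $B_J$,*

*such that $\|T_J-t_J\|_\infty\to0$, where*
$$T_J(x)=\frac1J\sum_{j<J}\sum_{k\in\mathbb Z}s_{j,k}\Psi_{J-j}(2^jx^+-k).$$

*Proof.* Fix $\varepsilon>0$ and choose $M$ with $c_M\ge(c-\varepsilon)M$. Let $G_0,\dots,G_{M-1}$ attain the maximum in (2.3), and continue the sequence by $G_{j+M}=G_j(2^M\cdot)$. Splitting into blocks of length $M$ gives
$$\sum_{i\le j<J}G_j\ge(J-i)(c-\varepsilon)-CM\qquad(0\le i\le J).$$

First apply Lemma 2.1 with these $G_j$, with $F_j=\Theta(2^j\cdot)$, $Z_j=mj-\Sigma_j$ and $I=[\varepsilon J,2\varepsilon J]$. Since $Z_0=0$ and the increments of $Z_j$ are bounded, $Z_{\tau_t}\le t+C$. Consequently, at every point,
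$$U_t\ge m\tau_t-2\varepsilon J+(J-\tau_t)(c-\varepsilon)-CM\ge(c-3\varepsilon)J-CM .$$
Birkhoff's ergodic theorem for the map $x\mapsto2x$ gives $Z_j/j\to0$ almost everywhere. So the measure of $Y_J=\{x\in\mathbb T:\max_{j\le J}|Z_j(x)|\le\varepsilon J\}$ tends to one. On $Y_J$ we have $\tau_t=J$ and $U_t\ge(m-\varepsilon)J$. For large $J$, the lemma thus provides $\tilde F_j\in\mathcal F_j$ with partial sums $\tilde\Sigma_j$ such that
$$\tilde\Sigma_J\ge(c-4\varepsilon)J\ \text{ everywhere},\qquad\tilde\Sigma_J\ge(m-2\varepsilon)J\ \text{ on }Y_J .$$

Now apply Lemma 2.1 again, with $F_j=\tilde F_j$, $G_j=0$, $Z_j=\tilde\Sigma_j$ and $I=[m'J,(m'+\varepsilon)J]$. This time $U_t=\tilde\Sigma_{\tau_t}$, so
$$\min(m'J,\tilde\Sigma_J)\le U_t\le(m'+\varepsilon)J+C .$$
For large $J$, the resulting average $J^{-1}\sum_jH_j$ lies in $[c-5\varepsilon,m'+2\varepsilon]$ everywhere and is at least $m'-3\varepsilon$ on $Y_J$.

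Let $s_{j,k}$ be the coefficients of $H_j$. By (2.2), $T_J$ differs from $J^{-1}\sum_jH_j$ by at most $J^{-1}\sum_{l\le J}\epsilon_l\to0$. Letting $\varepsilon$ decrease slowly with $J$, we find $\varepsilon_J\to0$ such that $c-\varepsilon_J\le T_J\le m'+\varepsilon_J$ and the measure of $B_J=\{|T_J-m'|>\varepsilon_J\}$ tends to zero. Take $t_J=m'$ outside $B_J$, and let $t_J$ be the projection of $T_J$ onto $[c,m']$ on $B_J$. $\square$

The function $T_J$ can be tested against the wavelet norm of a two-dimensional image, even after multiplication by a slowly varying amplitude.

**Lemma 2.3.** *Let $\eta:\Omega\to[-1,1]$ be Lipschitz. For $u\in X_J$ and $i=1,2$,*
$$\int_\Omega\eta^h(x)\,T_J(x_i)\,\partial_i^hu\,dx\le\frac1J\sum_{j<J}\ \sum_{0\le k_1,k_2<2^j}|d^i_{j,k}(u)|+\frac{C_\eta}J\,\mathrm{TV}_J(u).$$

*Proof.* Take $i=1$ and fix $j$. Set
$$\tilde d_{j,k}=\int_{\mathbb R^2}u(x)\,\eta^h(2^{-j}k_1,x_2)\,W^1_{j,k}(x)\,dx .$$
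The difference $\tilde d_{j,k}-\eta(2^{-j}k)d^1_{j,k}(u)$ is the integral of $u$ against a function supported in the square $Q_{j,k}=2^{-j}(k+[-L,L]^2)$. This function has mean zero and $L^2$ norm at most $C_\eta2^{-j}$.

We use the planar Sobolev–Poincaré inequality $\|u-\bar u_Q\|_{L^2(Q)}\le C|Du|(Q)$, where $\bar u_Q$ is the mean of $u$ over a square $Q$ and $C$ is independent of $Q$ [1]. The squares $Q_{j,k}$ have bounded overlap on the torus, and $|Du|(\Omega)\le\sqrt2\,\mathrm{TV}_J(u)$. Summing over $0\le k_1,k_2<2^j$ gives
$$\sum_k|\tilde d_{j,k}|\le\sum_k|d^1_{j,k}(u)|+C_\eta2^{-j}\,\mathrm{TV}_J(u).$$

By (2.1), periodicity and $\sum_{k_2}\phi_{J-j}(\cdot-k_2)=1$,
$$-\sum_ks_{j,k_1}\tilde d_{j,k}=\int_\Omega\partial_1^hu\ \sum_{k_1\in\mathbb Z}s_{j,k_1}\,\eta^h(2^{-j}k_1,x_2)\,\Psi_{J-j}(2^jx_1^+-k_1)\,dx .$$
Replacing $\eta^h(2^{-j}k_1,x_2)$ by $\eta^h(x)$ on the right changes the integral by at most $C_\eta2^{-j}\mathrm{TV}_J(u)$. Summing over $j$ and dividing by $J$ proves the claim. The case $i=2$ is symmetric. $\square$

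We now fix the parameters
$$\delta=\min\{\mu(m-c),\,1/\sqrt2\},\qquad\gamma=\max\{0,\,1-\sqrt2(1-\delta)\}.$$
Thus $\gamma<1$, and $\gamma>0$ exactly when $m>0$ and $\mu>\mu^*$. Put $m'=c+\delta/\mu$, with $m'=m$ if $\mu=0$. Take $B_J$ and $t_J$ from Lemma 2.2, and let
$$V_J(u)=\int_{\{x_1\notin B_J,\ x_2\notin B_J\}}|\nabla_hu|_2 .$$
This is the variation of $u$ outside $o(n)$ rows and columns, which depend only on the wavelet and $\mu$. The following theorem gives the lower bound, with a remainder that will account for staircasing.

**Theorem 2.2.** *If $u_J\in X_J$ converges weakly to $u$ in $L^2(\Omega)$, then*
$$\liminf_{J\to\infty}\big(R_J(u_J)-\gamma V_J(u_J)\big)\ge\mathrm{TV}_A(u).$$

*Proof.* Since $R_J-\gamma V_J\ge(1-\gamma)R_J$, we may pass to a subsequence and assume that $R_J(u_J)$ is bounded. Fix $p\in C^1(\Omega;A)$ and write
$$p=q+\mu m'\eta,\qquad q=\mathbf S_{\mu m'}(p),$$
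with $\eta=0$ if $\mu m'=0$. The fields $q$ and $\eta$ are Lipschitz, and $|\eta|_\infty\le1$. We claim that
$$|q|_\infty\le1-\delta,\qquad|q|_2\le1-\gamma. \tag{2.8}$$
The first bound follows from $|p|_\infty\le1+\mu c$, and implies $|q|_2\le\sqrt2(1-\delta)$. If $m'=m$, then also $|q|_2\le1$ by (1.2). If $m'<m$, then $\delta=1/\sqrt2$ and $\sqrt2(1-\delta)<1$. This proves (2.8).

Let $\chi$ be the indicator of $\mathbb T\setminus B_J$. Define the pixelwise constant fields $w$ and $z$ by $w_i=\mu\,\eta_i^h\,t_J(x_i)$ and
$$z_1=q_1^h\,\chi(x_2)+\mu\,\eta_1^h\,(m'-t_J(x_1)),\qquad z_2=q_2^h\,\chi(x_1)+\mu\,\eta_2^h\,(m'-t_J(x_2)).$$
Since $\|J\rho_JT_J-\mu t_J\|_\infty\to0$ and $\mathrm{TV}_J(u_J)$ is bounded, Lemma 2.3 gives
$$\int_\Omega w\cdot\nabla_hu_J\le\rho_JN_J(u_J)+o(1). \tag{2.9}$$

The last term of $z_i$ has modulus at most $\delta$, and vanishes when $x_i\notin B_J$. There are three cases.

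- If neither coordinate is in $B_J$, then $z=q^h$, so $|z|_2\le1-\gamma$.
- If $x_1\in B_J$ and $x_2\notin B_J$, then $z_2=0$ and $|z_1|\le(1-\delta)+\delta=1$. The opposite case is symmetric.
- If both coordinates are in $B_J$, then $|z|_2\le\sqrt2\,\delta\le1$.

Therefore
$$\int_\Omega z\cdot\nabla_hu_J\le\mathrm{TV}_J(u_J)-\gamma V_J(u_J). \tag{2.10}$$

The sum $P=z+w$ has components
$$P_1=p_1^h-q_1^h\,1_{B_J}(x_2),\qquad P_2=p_2^h-q_2^h\,1_{B_J}(x_1).$$
Each indicator is constant in the direction in which its component is differenced. As $q$ is Lipschitz,
$$|\mathrm{div}_hP-\mathrm{div}_hp^h|\le C\big(1_{B_J}(x_1)+1_{B_J}(x_2)\big).$$
Hence $\mathrm{div}_hP\to\mathrm{div}\,p$ strongly in $L^2$. Adding (2.9) and (2.10), we obtain
$$R_J(u_J)-\gamma V_J(u_J)\ge-\int_\Omega u_J\,\mathrm{div}_hP-o(1)\ \longrightarrow\ -\int_\Omega u\,\mathrm{div}\,p .$$
Taking the supremum over $p$ completes the proof. $\square$

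### 2.2. Attainment of the Bound

The bound is attained by replacing the part $\zeta$ of the gradient in (2.5) with fine horizontal and vertical steps. Together with Theorem 2.2, the next theorem says that $R_J$, extended by $+\infty$ outside $X_J$, converges to $\mathrm{TV}_A$ in the sense of Mosco [2].

**Theorem 2.3.** *For every $u\in L^2(\Omega)$ there are $u_J\in X_J$ with $u_J\to u$ in $L^2$ and $R_J(u_J)\to\mathrm{TV}_A(u)$.*

*Proof.* By Theorem 2.2, only an upper bound is needed. Mollification does not increase $\mathrm{TV}_A$, so a diagonal argument reduces the problem to smooth $u$. For such $u$, the integral of (2.5) with $\xi=\nabla u$ is approached by piecewise constant fields $\zeta$, and hence by smooth ones. It suffices, then, to fix smooth $u$ and $\zeta$ and construct $u_J\to u$ with
$$\limsup_{J\to\infty}R_J(u_J)\le\int_\Omega\Big(|\nabla u-\zeta|_2+\mu m|\nabla u-\zeta|_1+(1+\mu c)|\zeta|_1\Big). \tag{2.11}$$

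Let $j_0=\lceil\sqrt J\,\rceil$, and let $\sigma$ attain $c_{J-j_0}$ in (2.3). Let $\sigma'$ be the $2^{-j_0}$-periodic probability measure on $\mathbb T$ whose image under $x\mapsto2^{j_0}x$ is $\sigma$. Then $\ell_j(\sigma')=\ell_{j-j_0}(\sigma)$ for $j\ge j_0$, and $\ell_j(\sigma')\le C$ for all $j$.

Let $\omega\ge0$ be the density that is constant on each half-open grid interval and gives it the same mass as $\sigma'$. Put
$$\beta_{j,k}=\int_{\mathbb R}\omega(x)\,\Psi_{J-j}(2^jx^+-k)\,dx .$$
By (2.2), $\sum_{0\le k<2^j}|\beta_{j,k}|\le\ell_j(\sigma')+\epsilon_{J-j}$. Therefore
$$\sum_{j<J}\ \sum_{0\le k<2^j}|\beta_{j,k}|\le c_{J-j_0}+Cj_0+o(J)\le cJ+o(J). \tag{2.12}$$

Let $v$ be constant on grid intervals, with $\partial^hv=\omega-1$ and $v(0)=0$. It has period $2^{-j_0}$ and satisfies $|v|\le2^{-j_0}$. Define
$$u_J=u^h+\zeta_1^h\,v(x_1)+\zeta_2^h\,v(x_2).$$
Then $u_J\to u$ uniformly, and
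$$\nabla_hu_J=(\nabla u-\zeta)^h+\big(\zeta_1^h\,\omega(x_1),\ \zeta_2^h\,\omega(x_2)\big)+O(2^{-j_0}).$$
Since $\omega$ has mean one over each period,
$$\mathrm{TV}_J(u_J)\le\int_\Omega|\nabla u-\zeta|_2+\int_\Omega|\zeta|_1+o(1). \tag{2.13}$$

We turn to the wavelet coefficients. With $y=2^{-j}k$, we have on $Q_{j,k}$
$$u_J(x)=u(y)+\nabla u(y)\cdot(x-y)+\zeta_1(y)v(x_1)+\zeta_2(y)v(x_2)+O(4^{-j}+h+2^{-j-j_0}).$$
As $\|W^e_{j,k}\|_{L^1}\le C2^{-j}$, the remainders contribute $O(2^{-j}+2^{j-J}+2^{-j_0})$ in total at level $j$. Over all levels they contribute $O(1)$.

The displayed main terms are annihilated by $W^3_{j,k}$. For $W^1_{j,k}$ we use (2.1) together with
$$\int_{\mathbb R}\Psi_{J-j}(2^jx^+-k_1)\,dx=2^{-j}m,$$
which holds because $\Psi_{J-j}(2^j\cdot-k_1)$ is piecewise linear with nodes on the grid. The main part of $d^1_{j,k}(u_J)$ is thus
$$-4^{-j}m\,(\partial_1u-\zeta_1)(y)-2^{-j}\zeta_1(y)\,\beta_{j,k_1}.$$

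The moduli of the first terms sum over $k$ to $m\int|\partial_1u-\zeta_1|+O(2^{-j})$. For $j\ge j_0$, the sequence $\beta_{j,k_1}$ has period $2^{j-j_0}$, so the moduli of the second terms sum to
$$\Big(\int_\Omega|\zeta_1|+O(2^{-j_0})\Big)\sum_{0\le k_1<2^j}|\beta_{j,k_1}| .$$
For $j<j_0$ they sum to $O(1)$ per level. The coefficients $d^2_{j,k}$ are treated in the same way. Using (2.12), we conclude that
$$N_J(u_J)\le Jm\int_\Omega|\nabla u-\zeta|_1+Jc\int_\Omega|\zeta|_1+o(J). \tag{2.14}$$
Now (2.13) and (2.14) give (2.11). $\square$

When $\zeta=0$, the same calculation gives, for smooth $u$,
$$N_J(u^h)=Jm\int_\Omega|\nabla u|_1+O(1). \tag{2.15}$$
Sampling a smooth image therefore suggests the density $|\xi|_2+\mu m|\xi|_1$. If $\mu m>0$, Theorem 2.1 shows that this is strictly larger than the true density $\Phi$ near the coordinate axes.

## 3. MR Image Reconstruction

Let $H$ be a real Hilbert space, and let the bounded operators $K_J:L^2(\Omega)\to H$ converge in norm to an operator $K$ with $K1\ne0$. Given $\alpha>0$ and data $g_J\to g$ in $H$, consider
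$$E_J(u)=\tfrac12\|K_Ju-g_J\|^2+\alpha R_J(u),\qquad E(u)=\tfrac12\|Ku-g\|^2+\alpha\mathrm{TV}_A(u),$$
on $X_J$ and $L^2(\Omega)$ respectively.

The choice $K_J=K=I$ gives the proximity operator considered in [10]. For MR imaging, fix a finite set $\Lambda\subset\mathbb Z^2$ of frequencies containing zero, and take
$$K_Ju=\Big(\int_\Omega u\,(e^{-2\pi i\,k\cdot x})^h\,dx\Big)_{k\in\Lambda}.$$
On $X_J$ this is $h$ times the undersampled unitary discrete Fourier transform. It converges in norm to $Ku=(\hat u(k))_{k\in\Lambda}$.

The following theorem describes the reconstructions in both settings.

**Theorem 3.1.** *Assume $J\rho_J\to\mu<\infty$, and let $u_J$ minimise $E_J$ over $X_J$.*

*(i) The sequence $u_J$ is bounded in $L^2$, each weak cluster point minimises $E$, and $\min E_J\to\min E$. If $K_J=K=I$, then $u_J\to\mathrm{prox}_{\alpha\mathrm{TV}_A}(g)$ strongly in $L^2$.*

*(ii) If $m>0$ and $\mu>\mu^*$, then $V_J(u_J)\to0$.*

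*Proof.* The inequality $E_J(u_J)\le E_J(0)$ bounds $\mathrm{TV}_J(u_J)$ and $\|K_Ju_J\|$. The Sobolev–Poincaré inequality then bounds $u_J$ minus its mean in $L^2$, and $K1\ne0$ bounds the mean. The same estimates show that minimizers exist for large $J$.

Suppose $u_J\rightharpoonup u$ along a subsequence. For any $v\in L^2$, take $v_J\to v$ from Theorem 2.3. By Theorem 2.2 and weak lower semicontinuity of the norm,
$$E(u)\le\liminf E_J(u_J)\le\limsup E_J(u_J)\le\lim E_J(v_J)=E(v).$$
So $u$ minimises $E$, and taking $v=u$ gives $E_J(u_J)\to E(u)$. Each of the two terms of $E_J$ satisfies its own lower bound, so they converge separately. Thus $K_Ju_J\to Ku$ strongly and $R_J(u_J)\to\mathrm{TV}_A(u)$. Theorem 2.2 now yields
$$\gamma\limsup V_J(u_J)\le0 .$$
Every subsequence has a further subsequence to which this argument applies. Both claims follow, since $E$ has a unique minimizer when $K=I$, and $\gamma>0$ in case (ii). $\square$

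Part (ii) describes complete staircasing. The variation of $u_J$ stays bounded below along any subsequence with a nonconstant limit, yet almost none of it remains outside $o(n)$ prescribed rows and columns.

For example, let $K_J=I$, $g=\sin2\pi x_1$ and $g_J=g^h$, with $\alpha$ small. With TV alone, the solutions are samples of a sine with its extrema clipped, and their variation is spread over a fixed proportion of the grid. With $\mu>\mu^*$ the limit is again a clipped sine, but the discrete solutions climb its slopes in steps confined to a vanishing fraction of the grid. Here the wavelet term is the cause of the staircase.

## 4. Results for Particular Wavelets

For the Haar wavelet, $\Psi(x)=\max\{0,\min(x,1-x)\}$, so $m=1/4$. A unit mass at $0$ has $\ell_j=0$ for all $j$, so $c=0$. Hence
$$A=\{p:\ |\mathbf S_{\mu/4}(p)|_2\le1,\ |p|_\infty\le1\},\qquad\mu^*=4-2\sqrt2\approx1.17 .$$

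For $\mu\le\mu^*$, the set $A$ is the sum of $[-\mu/4,\mu/4]^2$ and $\{q:|q|_2\le1,\ |q|_\infty\le1-\mu/4\}$. Let $\vartheta=\arccos(1-\mu/4)$, and let $t\in[0,\pi/4]$ be the angle between $\xi$ and the nearest coordinate axis. Then
$$\Phi(\xi)=\frac\mu4|\xi|_1+|\xi|_2\cos\big(\max\{\vartheta-t,0\}\big).$$
For $\mu\ge\mu^*$ we have $\Phi(\xi)=|\xi|_1$. The limit is then exactly the anisotropic total variation
$$\mathrm{TV}_1(u)=|D_1u|(\Omega)+|D_2u|(\Omega),$$
although the discrete model contains the isotropic one.

The next theorem covers larger ratios, including the choice $\lambda_1=\lambda_2$. Let $N(u)$ be the $\ell_1$ norm of all Haar coefficients of $u$, including its mean. The averaging argument in the proof is familiar for the anisotropic TV [12].

**Theorem 4.1.** *For the Haar wavelet, suppose $\rho_J\to\rho\in[0,\infty)$ and $\liminf J\rho_J>4-2\sqrt2$. Put $R=\mathrm{TV}_1+\rho N$, omitting the second term if $\rho=0$. Then $R_J$ converges to $R$ in the sense of Mosco, and both conclusions of Theorem 3.1 hold with $R$ in place of $\mathrm{TV}_A$, for suitable sets $B_J$ independent of the data with $|B_J|\to0$.*

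*If $\rho>0$, then for every $g\in L^2(\Omega)$ the function $\mathrm{prox}_{\alpha R}(g)$ is constant on the squares of a finite dyadic grid. More precisely, it belongs to $X_j$ whenever all Haar coefficients of $g$ at levels $\ge j$ have modulus at most $\alpha\rho$.*

*Proof.* Fix $\mu_0$ with $\mu^*<\mu_0<\liminf J\rho_J$, and define $\gamma>0$ and $V_J$ using $\mu_0$. On $X_J$ we have $N_J=N$, so
$$R_J-\gamma V_J=\Big(\mathrm{TV}_J+\frac{\mu_0}JN_J-\gamma V_J\Big)+\Big(\rho_J-\frac{\mu_0}J\Big)N .$$
Theorem 2.2 and weak lower semicontinuity of $N$ give $\liminf(R_J-\gamma V_J)(u_J)\ge R(u)$ whenever $u_J\rightharpoonup u$.

Let $\mathbf P_j$ be the orthogonal projection onto $X_j$. It does not increase $N$. It commutes with difference quotients of step $2^{-j}$, and the $L^1$ norm of such a quotient in direction $i$ is at most $|D_iu|(\Omega)$. So $\mathbf P_j$ does not increase $\mathrm{TV}_1$ either. For $J\ge j$,
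$$R_J(\mathbf P_ju)\le\mathrm{TV}_1(\mathbf P_ju)+\rho_JN(\mathbf P_ju)\ \longrightarrow\ R(\mathbf P_ju)\le R(u).$$
A diagonal argument gives the analogue of Theorem 2.3, and the proof of Theorem 3.1 then applies unchanged.

Finally let $u=\mathrm{prox}_{\alpha R}(g)$, and let $j$ be as in the statement. Such a $j$ exists because the coefficients of $g$ are square summable. Replacing $u$ by $\mathbf P_ju$ lowers the objective by at least
$$\sum\Big(\tfrac12d(u)^2-d(u)d(g)+\alpha\rho|d(u)|\Big)\ge\tfrac12\|u-\mathbf P_ju\|_{L^2}^2,$$
where the sum runs over the Haar coefficients $d$ at levels $\ge j$. Minimality forces $u=\mathbf P_ju$. $\square$

Higher order wavelets behave differently. For sufficiently regular ones, a vanishing ratio leaves the TV limit unchanged, while a ratio bounded below removes all edges. The second statement is a form of the classical embedding $B^1_{1,1}\subset W^{1,1}$.

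**Theorem 4.2.** *(i) If $\psi$ has at least two vanishing moments and $\rho_J\to0$ at any rate, then $R_J$ converges to the isotropic TV in the sense of Mosco.*

*(ii) If $\phi\in W^{1,1}(\mathbb R)$ and $\liminf\rho_J>0$, then every weak $L^2$ limit of a sequence $u_J\in X_J$ with bounded $R_J(u_J)$ belongs to $W^{1,1}(\Omega)$, and so has no jumps.*

*Proof.* (i) The lower bound follows from $R_J\ge\mathrm{TV}_J$ and Theorem 2.2 with $\mu=0$. Since $m=0$, (2.15) gives $\rho_JN_J(u^h)\to0$ for smooth $u$. Mollification and a diagonal argument give the upper bound.

(ii) Since $\phi_l\to\phi$ and $\psi_l\to\psi$ in $L^2$, each $d^e_{j,k}(u_J)$ converges to the corresponding wavelet coefficient of the limit. These coefficients are summable by Fatou's lemma. In two dimensions the $L^2$-normalised periodic wavelets have uniformly bounded $W^{1,1}$ norms, so the wavelet series of the limit converges in $W^{1,1}$. $\square$

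Both parts apply to the Daubechies wavelets with at least three vanishing moments, whose scaling functions are continuously differentiable [6].

## 5. Conclusion

We have identified the high-resolution limit of the hybrid TV-wavelet regulariser for periodic images and full decompositions in separable, compactly supported orthonormal wavelet bases, when $(\lambda_2/\lambda_1)\log_2n$ has a finite limit. The wavelet term changes only the dual constraint set of the TV, and does so only when the wavelet has exactly one vanishing moment. For such wavelets there is a sharp threshold at which the disc has become a square. Above it, the variation of the reconstructions concentrates on $o(n)$ rows and columns that do not depend on the data. For the Haar wavelet the threshold is $4-2\sqrt2$, and a fixed positive ratio gives a limiting proximity operator whose outputs are piecewise constant on a finite dyadic grid.

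These results are asymptotic, and we have proved no rate of convergence. Since the large parameter is $\log_2n$, they do not exclude visible benefits of the hybrid model at moderate image sizes. Transforms of fixed depth and undecimated transforms are not covered.
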